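# Exact Iteration Counts for Splitting Alternating Algorithms with Random Concatenated Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting alternating algorithms of Zhao and Sun seek a sparse solution of $y=[\Phi_1,\dots,\Phi_p]x$ by thresholding the orthogonal $m\times m$ blocks one after another. We ask how many iterations this alternation saves. Let the blocks be Haar distributed, and let the solution have $K=m^\gamma$ Gaussian entries. We prove that the standard pursuits, which treat all blocks simultaneously, cannot finish in $t$ iterations if $\gamma>1-(2/3)^t$, and that splitting breaks this barrier. For a splitting algorithm that keeps the indices it has selected, we find the exact number of iterations for every $p$ and every $\gamma$ other than the thresholds. With two blocks the thresholds are $1/3,\,7/11,\,29/37,\dots$, against $1/3,\,5/9,\,19/27,\dots$ for the barrier. The first two are attained by the unmodified two-block algorithm. We also show that the unmodified algorithms, with their default parameter, recover solutions of linear sparsity in $\Theta(\log\log m)$ iterations.

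## 1. Introduction

Consider the recovery of a $K$-sparse vector $x^*$ from
$$y=Ax^*,\qquad A=[\Phi_1,\dots,\Phi_p],$$
where each $\Phi_i\in\mathbb R^{m\times m}$ is orthogonal. Zhao and Sun [1] proposed the two-block and multi-block splitting alternating algorithms (TSAA and MSAA) for this problem. Each iteration sweeps through the blocks and then solves two small least-squares problems. In their experiments with random blocks and Gaussian coefficients, TSAA finishes in a handful of iterations. For a fixed number of iterations it also reaches higher sparsity than hard thresholding pursuit (HTP), subspace pursuit (SP) and CoSaMP.

The theory in [1] does not explain this. Its two convergence conditions both require $K<1/(m^2\mu^3)$, where $\mu$ is the mutual coherence. Since $\mu\ge m^{-1/2}$, neither holds for any $K\ge1$. We ask the question that the experiments raise: *how large can $K$ be if only $t$ iterations are allowed, and does alternation increase it?* Three lines of earlier work are relevant.

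(i) *Iteration bounds for pursuits.* SP, CoSaMP and HTP converge linearly under a restricted isometry condition [2, 3, 4]. This gives termination after $O(\log K)$ iterations for Gaussian coefficients, and $O(K)$ iterations suffice for arbitrary ones [2, 3, 5]. These upper bounds cannot separate one method from another.

(ii) *Stagewise and block methods.* Stagewise orthogonal matching pursuit [6] accumulates indices and treats interference as Gaussian noise. We use both ideas. Alternating thresholding over orthonormal bases goes back to block coordinate relaxation [7]. The $\ell_1$ recovery threshold for concatenated random orthogonal matrices was computed by the replica method in [8].

(iii) *Superlinear alternating minimization.* Convergence of order $3/2$ was proved for mixed regression in [9] and for phase retrieval in [10]. Both analyses use fresh samples in every iteration. The exponent $3/2$ below has a similar origin, but here the matrix is reused.

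Let $K=\lceil m^\gamma\rceil$. We show that simultaneous pursuits need more than $t$ iterations when $\gamma>1-(2/3)^t$ (Theorem 3.3). We then consider a cumulative splitting alternating algorithm (CSAA), which never discards a selected index from its first least-squares problem. Define
$$q_1=\tfrac32,\qquad q_{t+1}=\begin{cases}\frac32q_t+\frac12,& p-1\text{ divides }t,\\[2pt] \frac32q_t,&\text{otherwise,}\end{cases}\qquad \gamma_t=1-\frac1{q_t},\qquad \gamma_0=0. \tag{1.1}$$
CSAA takes exactly $t$ iterations when $\gamma_{t-1}<\gamma<\gamma_t$ (Theorem 4.2).

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| barrier for simultaneous pursuits | 1/3 | 5/9 | 19/27 | 65/81 |
| $\gamma_t$ for $p=3$ | 1/3 | 5/9 | 23/31 | 77/93 |
| $\gamma_t$ for $p=2$ | 1/3 | 7/11 | 29/37 | 103/119 |

Thus, from the $p$th iteration on, alternation increases the recoverable sparsity by a power of $m$. For the unmodified TSAA with parameter $\tau=2K$, we prove that $7/11$ is the exact two-iteration threshold (Theorem 5.2). For the default $\tau=K$, we determine the order of the iteration count up to linear sparsity (Theorem 5.3).

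Section 2 gives the model and basic estimates, and Section 3 proves the barrier. Section 4 analyzes CSAA, and Section 5 treats the unmodified algorithms.

## 2. Splitting alternating algorithms

### 2.1. Notation and model

Fix $p\ge2$ and put $n=pm$ and $\rho=K/m$. The blocks $\Phi_i$ are independent and Haar distributed. Independently of them, the support $S$ of $x^*$ is a uniform $K$-subset of $\{1,\dots,n\}$, and the entries on $S$ are independent standard Gaussians. Throughout,
$$(\log m)^2\le K\le\rho_0m,$$
where $\rho_0=\rho_0(p)>0$ is sufficiently small. The positive constants $c,C$ may depend on $p$ but not on $\rho_0$. "With high probability" (w.h.p.) refers to $m\to\infty$.

In the *power regime*, $K=\lceil m^\gamma\rceil$ with $\gamma\in(0,1)$ fixed, and the number of iterations is bounded. Constants may then depend on both. We write $a\lesssim b$ for $a\le(\log m)^Cb$, and $a\approx b$ for $a\lesssim b\lesssim a$. We write $a\ll b$ for $a\le m^{-c}b$.

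On vectors and index sets, the subscripts $i,l,p$ and numerals denote blocks, while $j$ denotes a coordinate. The complement of $I$ is $\bar I$, and $\|\cdot\|$ is the Euclidean norm. The set $\mathcal L_s(z)$ indexes the $s$ largest magnitudes of $z$, with ties going to the smaller index. Put $\mathcal H_s(z)=z_{\mathcal L_s(z)}$ and $\|z\|_{(s)}=\|\mathcal H_s(z)\|$. The minimizer of $\|y-Ax\|$ over vectors supported on $I$ is denoted by $x[I]$.

### 2.2. Algorithm description

The following is TSAA for $p=2$ and MSAA for $p>2$, started from zero initial data.

**SAA** [1]. Input $y$, $A$, $K$ and an integer $\tau\in[K,2K]$.

- **S1.** Set $x^{(0)}=0$. For $t=1,2,\dots$, put $x=x^{(t-1)}$ and perform S2–S4.
- **S2.** For $i=1,\dots,p$, set
$$z_i=\Phi_i^T\Big(y-\sum_{l<i}\Phi_l\tilde x_l-\sum_{l>i}\Phi_lx_l\Big),\qquad \Omega_i=\mathcal L_K(z_i),\qquad \tilde x_i=\mathcal H_K(z_i).$$
- **S3.** With $d=A^T(y-Ax)$, set $\Lambda^{(t)}=\mathcal L_\tau(\tilde x)\cup\mathcal L_{2K-\tau}(d)$ and $\hat x=x[\Lambda^{(t)}]$.
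- **S4.** Let $J^{(t)}\subseteq\Lambda^{(t)}$ index $K$ largest magnitudes of $\hat x$, and set $x^{(t)}=x[J^{(t)}]$.

For any algorithm, $T$ denotes the first $t$ with $x^{(t)}=x^*$. Writing $e=x^*-x$, we have
$$z_i=x_i^*+\Phi_i^Tv_i,\qquad v_i=\sum_{l<i}\Phi_l(x_l^*-\tilde x_l)+\sum_{l>i}\Phi_le_l. \tag{2.1}$$

### 2.3. Basic estimates

We use three standard facts; see [14].

**(F1)** If $D\subseteq S\setminus\mathcal L_K(z)$, there is $D'\subseteq\mathcal L_K(z)\setminus S$ with $|D'|=|D|$. Since $\|z_D\|\le\|z_{D'}\|$, we get $\|x_D^*\|\le\|(z-x^*)_D\|+\|(z-x^*)_{D'}\|$. This holds for any tie rule.

**(F2)** For $K$-sparse $x$, we have $\|\mathcal H_K(z)-x\|\le2\|z-x\|_{(2K)}$.

**(F3)** If $u$ is rotation invariant in an $r$-dimensional subspace and $w$ is a fixed unit vector, then $\mathbb P(|\langle w,u\rangle|>s\|u\|)\le2\exp(-rs^2/2)$.

Let $E=A^TA-\mathrm{Id}$ and $\theta_s=C\sqrt{(s/m)\log(\mathrm em/s)}$, with $C$ large. Fix a small $\kappa>0$ such that $\theta_s\le1/2$ for $s\le\kappa m$.

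**Lemma 2.1.** *W.h.p., the following hold for all $s\le\kappa m$ and all $s$-sparse $w\in\mathbb R^n$.*

*(a) $\frac12\|w\|^2\le\|Aw\|^2\le2\|w\|^2$ and $\|Ew\|_{(s)}\le\theta_s\min\{\|w\|,\|Aw\|\}$.*

*(b) If $w\neq0$ and $w_i=0$, then at least $\lfloor\kappa m\rfloor$ entries of $\Phi_i^TAw$ exceed $\|Aw\|/(2\sqrt m)$ in magnitude.*

*Proof.* The diagonal blocks of $E$ vanish, and the other blocks are Haar distributed. Apply (F3) on $1/4$-nets and take a union bound over supports. This bounds the norm of every submatrix of $E$ with at most $s$ rows and columns by $\theta_s/2$, which gives (a).

In (b), the vector $\Phi_i^TAw=(Ew)_i$ has norm $\|Aw\|$. By (a), its $\lfloor\kappa m\rfloor$ largest entries carry at most a quarter of its squared norm. So some remaining entry has square at least $3\|Aw\|^2/(4m)$. $\square$

In every algorithm below, $S$ and the sets used in one iteration contain at most $BK$ indices in total, for a constant $B$. Put $\theta=\theta_{BK}\ge\sqrt\rho$.

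For $e=x^*-x[I]$, the normal equations read $e_I=-(Ee)_I$. Hence
$$\|e\|\le2\|x^*_{\bar I}\|,\qquad \|e_I\|\le2\theta\|x^*_{\bar I}\|. \tag{2.2}$$
Apply (2.2) to $\Lambda=\Lambda^{(t)}$ and (F1) to $\hat x$. With $J=J^{(t)}$, this gives $\|x^*_{\Lambda\setminus J}\|\le4\theta\|x^*_{\bar\Lambda}\|$. Applying (2.2) to $J$ then gives
$$\|x^*_{\bar J}\|\le3\|x^*_{\bar\Lambda}\|,\qquad \|x^*-x^{(t)}-x^*_{\bar\Lambda}\|\le10\theta\|x^*_{\bar\Lambda}\|. \tag{2.3}$$
In particular, $x^{(t)}=x^*$ if and only if $S\subseteq\Lambda^{(t)}$.

**Lemma 2.2.** *W.h.p., $K/(2p)\le|S_i|\le2K/3$ for all $i$, $\|x^*\|\le2\sqrt K$, and $\min_{j\in S}|x_j^*|\ge1/(K\log m)$. Moreover, for all $D\subseteq S$ and $\ell>0$,*
$$|D|\le C_1\big((K\|x^*_D\|)^{2/3}+\log m\big),\qquad \sum_{|x_j^*|\le\ell}|x_j^*|^2\le CK\ell^3\log^2m. \tag{2.4}$$

*Proof.* The first sentence follows from standard tail bounds and a union bound. Chernoff's inequality at dyadic scales shows that, for every $\ell$, at most $C(K\ell+\log m)$ indices of $S$ satisfy $|x_j^*|\le\ell$. Thus $|D|\le C(K\ell+\log m)+\|x^*_D\|^2/\ell^2$, and we take $\ell^3=\|x_D^*\|^2/K$. The sum in (2.4) vanishes unless $K\ell\log m\ge1$, in which case the same count bounds it. $\square$

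We work on these events from now on. By (2.4), $\|x_D^*\|\ge c\sqrt K$ whenever $D\subseteq S$ and $|D|\ge K/(4p)$.

## 3. A barrier for simultaneous pursuits

A *score* for block $i$ is a vector
$$z=\Phi_i^T\Big(y-\sum_{l\ne i}\Phi_lw_l\Big)=x_i^*+\Phi_i^Tv,\qquad v=\sum_{l\neq i}\Phi_l(x_l^*-w_l).$$
Its *noise level* is $\sigma=\|v\|/\sqrt m$. The vectors $z_i$ of S2 are scores. The gradient block $d_i$ is a score minus $x_i$.

Our algorithms access $A$ only by *reading* columns and by computing scores in which $w$ is supported on columns already read. Blocks are scored in a fixed order. Every other choice is a measurable function of $y$, the columns read and the scores seen. For example, SAA computes $d$ if $\tau<2K$, reads $\Omega_1,\dots,\Omega_{p-1}$ during the sweep, and then reads $\Lambda^{(t)}$. Recovery is impossible while an index of $S$ is unread.

Fix a block $i$, and let $z^1,z^2,\dots$ be its scores, with noise levels $\sigma_s$. Let $N_s$ be its set of unread indices when $z^s$ is computed, and put $\eta_s=\|x^*_{N_s}\|$. The next lemma adapts the conditioning method of [11, 12].

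**Lemma 3.1.** *On an enlarged probability space there are independent standard Gaussian vectors $g^1,g^2,\dots\in\mathbb R^m$, independent of $x^*$, and random $\beta_s\in\mathbb R$ and $a^s\in\mathbb R^s$, such that*
$$z_j^s=(1+\beta_s)x_j^*+\sum_{r\le s}a^s_rg_j^r\qquad(j\in N_s). \tag{3.1}$$

*Proof.* Condition on $x^*$ and on the other blocks. Before $z^s$ is computed, the observations specify $\Phi_i$ on the subspace $V$ spanned by $x_i^*$, the coordinate vectors of the read indices, and $z^1,\dots,z^{s-1}$. They are unchanged when $\Phi_i$ is replaced by $\Phi_iQ$, for any orthogonal $Q$ fixing $V$ pointwise. By induction over the observations, the conditional law of $\Phi_i$ is uniform among the orthogonal matrices with the given restriction to $V$.

Now $z^s=\Phi_i^Tu$ for a known vector $u$. Hence $z^s$ is a known element of $V$ plus a known multiple of a uniform unit vector in $V^\perp$. Multiply this unit vector by an independent chi variable with $\dim V^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $V$. The result $g^s$ is standard Gaussian conditionally on the whole past, and $z^s\in V+\mathbb Rg^s$. If the multiple is zero, choose $g^s$ independently. Restricting to $N_s$ and using induction on $s$ gives (3.1). $\square$

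The coefficients in (3.1) may depend on the $g^r$. We therefore count indices in fixed boxes.

Call positive numbers $\lambda_s\ge\sigma_s$ *admission levels* if an index $j$ is read only after $|z_j^s|>\lambda_s/2$ has occurred for some $s$. By Lemma 2.1(b), we may take $\lambda_s=\sigma_s$ when $\sigma_s>0$ and indices are chosen among the $BK$ largest entries of the score or of the corresponding gradient block.

**Lemma 3.2.** *Let $0\le k\le\log m$, $R\ge1$ and $0<\ell\le1$ be deterministic, and put $\nu=(40R)^{-k-1}$. Outside an event of probability at most $1/m$, the following hold whenever the first $k$ scores have admission levels $\lambda_s$ and satisfy $\|a^s\|_1\le R\sigma_s$.*

*(a) If $\nu m\ge\log^2m$, then at least $\nu m/4$ indices $j\in N_{k+1}\setminus S$ satisfy $|z_j^{k+1}|\ge\|a^{k+1}\|_1/(8R)$.*

*(b) $|\beta_s|\eta_s\le3R\theta\sqrt m\,\sigma_s$ for $s\le k$.*

*(c) If $K\nu\ell\ge\log^2m$ and $16R\ell\le\min\{\lambda_s,\eta_s/(\theta\sqrt m)\}$ for all $s\le k$, then $\eta_{k+1}^2\ge cK\nu\ell^3$.*

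*Proof.* Consider the $2^{k+1}$ boxes $\prod_{r\le k+1}\pm[1/(8R),1/(4R)]$. Each has Gaussian measure at least $\nu$. Say that $j$ lies in a box if $(g_j^1,\dots,g_j^{k+1})$ does. For such $j$, the sum in (3.1) has magnitude at most $\sigma_s/4$ for all $s\le k$.

(a) By Chernoff's inequality, every box contains at least $\nu m/4$ indices outside $S$. None of them is read before $z^{k+1}$ is computed. Take the box whose signs match those of $a^{k+1}$.

(b) We may assume that $\|g^r_{S_i}\|\le2\sqrt K$ for all $r\le k$. Restrict (3.1) to $S\cap N_s$ and use Lemma 2.1(a). This gives $|\beta_s|\eta_s\le\theta\sqrt m\,\sigma_s+2\sqrt KR\sigma_s$, and $\sqrt K\le\theta\sqrt m$.

(c) By Chernoff's inequality, at least $cK\nu\ell$ indices lie in a box and satisfy $\ell/2\le|x_j^*|\le\ell$. For these, (b) gives $|(1+\beta_s)x_j^*|\le\lambda_s/4$. Hence $|z_j^s|\le\lambda_s/2$ for $s=1,\dots,k$ in turn, and they stay unread. $\square$

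Part (a) and $\|\Phi_i^Tv\|=\sqrt m\,\sigma$ give $\|a^{k+1}\|_1\le16R\nu^{-1/2}\sigma_{k+1}$. Starting from $k=0$, we obtain for each fixed $s$
$$\|a^s\|_1\le C(s)\,\sigma_s. \tag{3.2}$$

A *simultaneous pursuit* starts from zero and computes one gradient $d=A^T(y-Ax)$ per iteration. It reads new columns only among the $BK$ largest entries of each block of $d$. Its next iterate is any $O(K)$-sparse vector supported on read columns and computed from the data seen. The class contains iterative hard thresholding and HTP with any positive step sizes, as well as SP and CoSaMP.

**Theorem 3.3.** *In the power regime, let $\gamma>1-(2/3)^t$. Then $T>t$ w.h.p. for every simultaneous pursuit. The same holds for SAA with $\tau\le(p-1)K$.*

*Proof.* Let $\eta^{(k)}$ be the smallest, over the blocks, of the norm of the unread part of $x^*$ after $k$ iterations. We first show that if $\eta^{(k)}>0$, then every score in iteration $k+1$ has an admission level of at least $\eta^{(k)}/(2\sqrt m)$.

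For a gradient block, and for $z_i$ with $i<p$, the vector $v$ involves a block of $x^*-x^{(k)}$. Lemma 2.1(a) then bounds the noise level from below as required.

It remains to treat $z_p$. Let $\underline\sigma$ be the least noise level of $z_1,\dots,z_{p-1}$. These blocks supply $(p-1)K\ge\tau$ entries of $\tilde x$ larger than $\underline\sigma/2$. An index of block $p$ in $\mathcal L_\tau(\tilde x)$ therefore lies in $\Omega_p$ and has a score larger than $\underline\sigma/2$. So the maximum of $\underline\sigma$ and the noise level of $z_p$ is an admission level.

We have $\eta^{(0)}\ge c\sqrt K$. Suppose that $\eta^{(k)}\ge c\sqrt K\ell_k^{3/2}$, where $\ell_0=1$. By (3.2) and Lemma 3.2(c), the same bound holds at $k+1$ with $\ell_{k+1}=c\sqrt\rho\,\ell_k^{3/2}$, provided $K\ell_{k+1}\gg1$. Thus $\ell_k$ is a constant multiple of $\rho^{(3/2)^k-1}$. The proviso holds up to step $t$, because $K\ell_t\approx m^{1-(1-\gamma)(3/2)^t}\gg1$. Hence $\eta^{(t)}>0$. $\square$

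**Remark 3.4.** The theorem covers TSAA with its default $\tau=K$, and MSAA with every permitted $\tau$. In these cases the common threshold in S3 discards the extra accuracy that the sweep produces in the last block.

## 4. The cumulative splitting alternating algorithm

**CSAA.** Run SAA with $\Lambda^{(0)}=\emptyset$, replacing the index set in S3 by
$$\Lambda^{(t)}=\Lambda^{(t-1)}\cup\Omega_1\cup\dots\cup\Omega_p .$$

No gradient is needed. An iteration uses one product with each $\Phi_i^T$, which is the cost of one gradient. It also solves two least-squares problems, with at most $ptK$ and $K$ unknowns.

By (2.1), the error in a block does not enter its own score directly. The next lemma shows that a least-squares step nevertheless transfers part of it to the last block.

**Lemma 4.1.** *W.h.p., for every $J$ with $|J|=K$, the error $e=x^*-x[J]$ satisfies $\|e_p\|\ge c\sqrt\rho\,\|x^*_{\bar J}\|$.*

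*Proof.* Put $M=S\setminus J$ and $\epsilon=\|x_M^*\|\le2\sqrt K$. If $|M_p|\ge|S_p|/2$ or $\|x^*_{M_p}\|\ge\epsilon/2$, then $\|e_p\|\ge\|x^*_{M_p}\|\ge c\epsilon$. Otherwise $I=S_p\setminus M$ has at least $K/(4p)$ elements, and $w=\sum_{l<p}\Phi_lx^*_{M_l}$ has norm at least $\epsilon/2$.

For fixed $x^*$ and $M$, the vector $w$ is independent of $\Phi_p$. A uniform unit vector $u\in\mathbb R^m$ satisfies $\mathbb P(\|u_I\|^2\le s|I|/m)\le(\mathrm es)^{|I|/2}$ for $0<s<1$ [13, Lemma 2.2]. Take $s$ small enough for a union bound over the $2^K$ sets $M$. Then $\|(\Phi_p^Tw)_I\|\ge c\sqrt\rho\,\epsilon$ in all these cases.

The normal equations give $e_I=-(\Phi_p^Tw)_I-(Ee_J)_I$. By (2.2), the last term has norm at most $2\theta^2\epsilon$. Since $\theta^2/\sqrt\rho\to0$ as $\rho\to0$, the claim follows. $\square$

**Theorem 4.2.** *Let $\gamma_t$ be given by (1.1). In the power regime, if $\gamma_{t^*-1}<\gamma<\gamma_{t^*}$, then CSAA has $T=t^*$ w.h.p.*

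*Proof.* Put $\omega_t=\rho^{q_t-1}$. Since $K\omega_t\approx m^{1-(1-\gamma)q_t}$, we have $K\omega_t\gg1$ for $t<t^*$, and $K\omega_{t^*}\ll1$.

Let $b_1=p-1$. Put $b_{t+1}=b_t-1$ if $b_t\ge2$, and $b_{t+1}=p-1$ otherwise. Then $b_t=1$ exactly when $p-1$ divides $t$, so (1.1) becomes
$$\omega_{t+1}=\sqrt\rho\,\omega_t^{3/2}\ \text{ if }b_t\ge2,\qquad \omega_{t+1}=\rho\,\omega_t^{3/2}\ \text{ if }b_t=1. \tag{4.1}$$
Set $\omega_{t,i}=\omega_t$ for $i\le b_t$, and $\omega_{t,i}=\sqrt\rho\,\omega_t$ for $i>b_t$. These numbers decrease with $t$.

Let $\sigma_{t,i}$ be the noise level of $z_i$ in iteration $t$, and let $\eta_{t,i}$ be the norm of $x_i^*$ outside $\Lambda^{(t-1)}$. We prove the following for all $i$ and all $t\le t^*$.

- **(I$_t$)** $\sigma_{t,i}\approx\omega_{t,i}$. Moreover, either $\eta_{t,i}=0$ or $\eta_{t,i}\gg\sqrt K\omega_{t,i}$.
- **(II$_t$)** Either $\eta_{t+1,i}=0$ or $\eta_{t+1,i}^2\approx K\omega_{t,i}^3$. The first case occurs if $K\omega_{t,i}\ll1$, and the second if $K\omega_{t,i}\gg1$.

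The theorem follows from (II$_t$) and (2.3). Block 1 is incomplete for $t<t^*$, and every block is complete at $t^*$.

*Step 1: one sweep.* Suppose that $z_i$ has noise level $\sigma>0$. The set $\Omega_i\setminus S$ has at least $K/3$ elements. By Lemma 2.1, the entries of $z_i$ there exceed $\sigma/2$ in magnitude, and their total norm is at most $\theta\sqrt m\,\sigma\approx\sqrt K\sigma$. Together with (F2), this gives
$$\|x_i^*-\tilde x_i\|\approx\sqrt K\sigma,\qquad \min_{j\in\Omega_i}|z_j|\lesssim\sigma. \tag{4.2}$$
By (2.1) and Lemma 2.1(a), with $e=x^*-x^{(t-1)}$,
$$\sigma_{t,i}^2\approx\rho\sum_{l<i}\sigma_{t,l}^2+\frac1m\sum_{l>i}\|e_l\|^2. \tag{4.3}$$
For $t=1$ we have $\|e_l\|=\eta_{1,l}\approx\sqrt K$. Hence $\sigma_{1,i}\approx\sqrt\rho$ for $i<p$, and $\sigma_{1,p}\approx\rho$. This proves (I$_1$).

*Step 2: (I$_1$), …, (I$_t$) imply (II$_t$).* We may assume $\eta_{t,i}\ne0$, and we write $\omega=\omega_{t,i}$. By (3.2) and Lemma 3.2(b), $|\beta_t|\le1/2$. W.h.p., all entries of $g^1,\dots,g^t$ are at most $2\sqrt{\log m}$ in magnitude. So by (3.1), (3.2) and (4.2), every index left unread satisfies $|x_j^*|\lesssim\omega$. Lemma 2.2 now gives $\eta_{t+1,i}^2\lesssim K\omega^3$, and it gives $\eta_{t+1,i}=0$ if $K\omega\ll1$.

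For the lower bound, take $\ell=\omega/(\log m)^C$ with $C$ large. By (I$_1$), …, (I$_t$), the second hypothesis of Lemma 3.2(c) holds. If $K\nu\ell\ge\log^2m$, that lemma gives $\eta_{t+1,i}^2\gtrsim K\omega^3$. Otherwise $K\omega\lesssim1$. A nonzero $\eta_{t+1,i}$ then satisfies $\eta_{t+1,i}^2\gtrsim K^{-2}\gtrsim K\omega^3$, by Lemma 2.2.

*Step 3: (II$_t$) implies (I$_{t+1}$) for $t<t^*$.* Put $\Delta=\sqrt K\omega_t^{3/2}$. For $i\le b_t$ we have $\eta_{t+1,i}\approx\Delta$. For $i>b_t$, either $\eta_{t+1,i}=0$ or $\eta_{t+1,i}\approx\rho^{3/4}\Delta$. By (2.3) and Lemma 4.1, the error $e=x^*-x^{(t)}$ satisfies
$$\|e_i\|\approx\Delta\ \ (i\le b_t),\qquad \|e_i\|\lesssim\sqrt\rho\,\Delta\ \ (i>b_t),\qquad \|e_p\|\approx\sqrt\rho\,\Delta .$$
Insert these estimates into (4.3), using $\Delta/\sqrt m=\sqrt\rho\,\omega_t^{3/2}$.

- If $b_t\ge2$, then $\sigma_{t+1,i}\approx\sqrt\rho\,\omega_t^{3/2}$ for $i<b_t$, and $\sigma_{t+1,i}\approx\rho\,\omega_t^{3/2}$ for $i\ge b_t$.
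- If $b_t=1$, then $\sigma_{t+1,i}\approx\rho\,\omega_t^{3/2}$ for $i<p$, and $\sigma_{t+1,p}\approx\rho^{3/2}\omega_t^{3/2}$.

By (4.1), $\sigma_{t+1,i}\approx\omega_{t+1,i}$ in both cases. Finally, $\sqrt K\omega_{t+1,i}\le\sqrt\rho\,\Delta\ll\Delta$ for $i\le b_t$, and $\sqrt K\omega_{t+1,i}\le\rho\Delta\ll\rho^{3/4}\Delta$ for $i>b_t$. This proves (I$_{t+1}$). $\square$

**Remark 4.3.** The proof explains the period $p-1$ in (1.1). The last block is the first to become more accurate than the others, and this advantage spreads backward by one block per sweep. Once only block 1 lags, orthogonality shields it from its own missed coefficients, and the error gains a factor $\sqrt\rho$. The accumulated gain is
$$\lim_{t\to\infty}\frac{q_t}{(3/2)^t}=1+\frac1{3\big((3/2)^{p-1}-1\big)} .$$
It is largest for $p=2$, where $q_t=\frac53(\frac32)^t-1$.

## 5. Analysis of TSAA and MSAA

The unmodified algorithms can lose an index that they have already read, and Lemma 3.1 says nothing about such indices. We control them by an estimate that is uniform over the current support. Put $\delta(h)=C\sqrt{h/m}\,\log(\mathrm e^2m/h)$, which is increasing on $(0,m]$.

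**Lemma 5.1.** *W.h.p., the following holds for every $J$ with $|J|=K$. Put $M=S\setminus J$ and start an iteration from $x[J]$. Then*
$$\Phi_i^Tv_i=\alpha_ix^*_{M_i}+\zeta_i,\qquad d=\sum_l\alpha_l'x^*_{M_l}+\zeta',$$
*where $|\alpha_i|\,\|x^*_{M_i}\|\le\theta\|v_i\|$ and $\alpha_l'\ge1/2$. For every integer $h$ with $\max\{1,|M|\}\le h\le m$,*
$$\|\zeta_i\|_{(h)}\le\delta(h)\|v_i\|,\qquad \|\zeta'\|_{(h)}\le\delta(h)\|x_M^*\|.$$

*Proof.* Fix $x^*$ and $J$. Replace $\Phi_i$ by $\Phi_iQ$, where $Q$ is orthogonal, preserves $\mathbb R^{J_i}$ and fixes $x^*_{M_i}$, and recompute $y$. Since $e=x_M^*-A_J^\dagger Ax_M^*$, the block $e_i$ becomes $Q^Te_i$, and the other blocks of $e$ do not change. So every $\Phi_le_l$ is unchanged. By (2.1), so are $v_1,\dots,v_i$, and $\Phi_i^Tv_i$ is multiplied by $Q^T$.

The law of $A$ is invariant under this replacement. The components of $\Phi_i^Tv_i$ in $\mathbb R^{J_i}$ and in $(\mathbb R^{J_i}+\mathbb Rx^*_{M_i})^\perp$ are therefore rotation invariant. Let $\zeta_i$ be their sum. The bound on $\alpha_i$ follows from Lemma 2.1(a).

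Next, $d=\sum_lA^TP\Phi_lx^*_{M_l}$, where $P$ projects onto the orthogonal complement of the range of $A_J$. The $l$th term vanishes on $J$. By the same argument, its block $i\ne l$ is rotation invariant off $J_i$; here $Q$ need not fix $x^*_{M_i}$. Its block $l$ is $\alpha_l'x^*_{M_l}$ plus a vector that is rotation invariant in $(\mathbb R^{J_l}+\mathbb Rx^*_{M_l})^\perp$. If $M_l\neq\emptyset$, Lemma 2.1(a) gives $\alpha_l'=\|P\Phi_lx^*_{M_l}\|^2/\|x^*_{M_l}\|^2\ge1/2$. All these blocks have norm at most $\|x_M^*\|$.

There are at most $(\mathrm en/h)^{2h}$ sets $J$ with $|M|\le h$. Apply (F3) on a net of the $h$-sparse unit vectors, and take a union bound over $J$ and $h$. W.h.p., each of the invariant components $u$, in a subspace of dimension $r$, satisfies
$$\|u\|_{(h)}\le C\sqrt{h\log(\mathrm em/h)/r}\;\|u\|.$$
We have $r\ge m/2$ except for the component in $\mathbb R^{J_i}$, whose norm is at most $\theta\|v_i\|$. If $h\ge K/(4p)$, this norm bound is already sufficient. Otherwise $r=|J_i|\ge K/(4p)$, and the displayed inequality gives the claim. $\square$

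**Theorem 5.2.** *Consider TSAA with $\tau=2K$ in the power regime. W.h.p., $T=1$ if $\gamma<1/3$, and $T=2$ if $1/3<\gamma<7/11$. For every $t$, w.h.p. $T>t$ if $\gamma>\gamma_t$.*

*Proof.* If $z_1$ has a positive noise level, then so does $z_2$, by (4.2). Then $\tilde x$ has $2K$ nonzero entries, and $\Lambda^{(t)}=\Omega_1\cup\Omega_2$.

For the lower bound, apply Lemma 3.2(c) to block 1. Lemma 4.1 gives $\sigma_{s+1}\ge c\sqrt\rho\,\eta_{s+1}/\sqrt m$. The induction in Theorem 3.3 therefore runs with $\ell_1=c\sqrt\rho$ and $\ell_{s+1}=c\rho\,\ell_s^{3/2}$. Thus $\ell_t\approx\rho^{q_t-1}$, and $K\ell_t\gg1$ when $\gamma>\gamma_t$.

TSAA agrees with CSAA through the second sweep. This settles the case $\gamma<1/3$. Let $1/3<\gamma<7/11$. By Theorem 4.2, the second sweep selects all of $S\setminus\Lambda^{(1)}$. We must show that it also selects $S\cap\Lambda^{(1)}$. We first claim that
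$$|x_j^*|\gtrsim\min\{\omega_{1,i},\,1/(K\rho)\}\qquad(j\in S_i\cap\Lambda^{(1)}), \tag{5.1}$$
where $\omega_{1,1}=\sqrt\rho$ and $\omega_{1,2}=\rho$.

The first score of block $i$ is $(1+\beta)x_i^*+ag$ with $|\beta|\le1/2$. By (3.2) and Lemma 2.1(b), $|a|\approx\omega_{1,i}$. Define $\xi\approx1$ by $\mathbb P(|g_j|>\xi)=4\rho$. W.h.p., more than $K$ indices outside $S$ have $|g_j|>\xi$, so every selected score exceeds $|a|\xi$ in magnitude. A selected index with $|x_j^*|\le|a|/(2\xi)$ must then satisfy $|g_j|\ge\xi-1/\xi$. This event has probability at most $C\rho$ and is independent of $x^*$. The expected number of indices of $S$ for which it occurs together with $|x_j^*|\le1/(K\rho\log m)$ is $O(1/\log m)$. This proves (5.1).

The noise levels in the second sweep are $\approx\rho^{7/4}$ and $\approx\rho^{9/4}$. By (2.3) and (2.4), $|S\setminus J^{(1)}|\lesssim K\sqrt\rho$. In block 1, Lemma 5.1 and (I$_2$) give $|\alpha_1|\ll1$ and $\|\zeta_1\|_\infty\lesssim\sqrt K\rho^2$. In block 2, Lemma 2.1(a) gives $\|\Phi_2^Tv_2\|_\infty\lesssim\sqrt K\rho^{9/4}$. Since $\gamma<2/3$,
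$$\sqrt K\rho^2\ll\min\{\sqrt\rho,\,1/(K\rho)\},\qquad \sqrt K\rho^{9/4}\ll\min\{\rho,\,1/(K\rho)\}.$$
So every index in (5.1) has $|z_j|\ge|x_j^*|/2\gg\sigma_{2,i}$, and it is selected by (4.2). $\square$

For $5/9<\gamma<7/11$, the unmodified TSAA thus finishes in two iterations, while HTP, SP and CoSaMP need at least three. We now leave the power regime.

**Theorem 5.3.** *Let $p\ge2$, $\tau=K$, $(\log m)^2\le K\le\rho_0m$ and $L=\log m/\log(m/K)$. Then SAA satisfies, w.h.p.,*
$$\log_{3/2}L-6\ \le\ T\ \le\ \log_{4/3}L+C.$$
*The upper bound holds for arbitrary initial data. In particular, $T=\Theta(\log\log m)$ when $K/m$ is a small constant.*

*Proof. Upper bound.* Consider an iteration started from $x[J]$. Put $M=S\setminus J$, $\epsilon=\|x_M^*\|$ and $D=S\setminus\Lambda$, and let $\epsilon^+$ be the next value of $\epsilon$. By (2.1), (2.2), (F2) and induction on $i$, we have $\|v_i\|\le C\epsilon$. Since $\mathcal L_K(\tilde x)=\mathcal L_K(z)$, (F1) and (2.3) give
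$$\epsilon^+\le3\|x_D^*\|\le C\theta\epsilon\le\epsilon/2. \tag{5.2}$$

Now let $\max\{1,|M|,|D|\}\le h\le K/2$. Outside $M$ we have $z-x^*=\zeta$, so (F1) gives $\|x^*_{D\cap J}\|\le C\delta(h)\epsilon$. The set $\mathcal L_K(d)$ is disjoint from $D$ and contains at least $h$ indices outside $M$, where $d=\zeta'$. Hence $\|d_{D\cap M}\|\le\delta(h)\epsilon$, and so $\|x^*_{D\cap M}\|\le4\delta(h)\epsilon$. Therefore
$$\epsilon^+\le C\delta(h)\epsilon. \tag{5.3}$$

Put $\epsilon_t=\|x^*_{S\setminus J^{(t)}}\|$ and $h_t=C_1(K\epsilon_t)^{2/3}$. Whatever the initial data, $h_1\le CK$. By (2.4) and (5.2), there is a constant $t_0$ such that $h=\lfloor h_t+C_1\log m\rfloor$ is allowed in (5.3) for all $t\ge t_0$. As long as $h_t\ge C_1\log m$, the numbers $f_t=\log(m/h_t)$ therefore satisfy
$$f_{t_0}\ge\log(1/\rho),\qquad f_{t+1}\ge\tfrac43f_t-\log f_t .$$
For small $\rho_0$ this gives $f_{t+1}\ge\frac54f_t$, so $\sum_t(\log f_t)/f_t\le1/2$. Consequently $f_t\ge\frac12(4/3)^{t-t_0}\log(1/\rho)$. In particular, for all $t\ge1$,
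$$|S\setminus J^{(t)}|\le m\rho^{c(4/3)^t}+2C_1\log m. \tag{5.4}$$
After $\log_{4/3}L+C$ iterations we have $h_t<C_1\log m$. Each further iteration multiplies $\epsilon_t$ by at most $m^{-1/3}$. Six more give $\epsilon_t<1/(K\log m)$, which forces $\epsilon_t=0$.

*Lower bound.* We apply Lemma 3.2 to block 1. Since $d_1=z_1-x_1$, this block has one score per iteration, with admission level $\sigma_t$. Lemmas 2.1, 2.2 and 4.1 give $\sigma_1\ge c\sqrt\rho$, $\eta_1\ge c\sqrt K$ and $\sigma_{t+1}\ge c\sqrt\rho\,\eta_{t+1}/\sqrt m$. Define
$$R_0=1,\qquad \nu_t=(40R_t)^{-t-1},\qquad R_{t+1}=C_2R_t\log(1/\nu_t),$$
$$\ell_1=\mathrm e^{-C_3}\sqrt\rho,\qquad \ell_{t+1}=\mathrm e^{-C_3(t+1)^3}\rho\,\ell_t^{3/2},$$
where first $C_2$ and then $C_3$ are chosen large. Induction gives $\log R_t\le C(t+1)^2$ and $\log(1/\nu_t)\le C(t+1)^3$. The numbers $u_t=\rho^2\ell_t$ satisfy $u_{t+1}=\mathrm e^{-C_3(t+1)^3}u_t^{3/2}$. Hence $\ell_t\ge\rho^{2(3/2)^t}$ for small $\rho_0$.

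Consider $t\ge1$ with $(3/2)^t\le L/8$. Then $K\ge m^{11/12}$, $\ell_t\ge m^{-1/4}$ and $\nu_t=m^{-o(1)}$, so the size hypotheses of Lemma 3.2 hold. We prove by induction that
$$\|a^t\|_1\le R_t\sigma_t,\qquad \eta_{t+1}^2\ge cK\nu_t\ell_t^3. \tag{5.5}$$

For $t=1$, the first inequality is (3.2). For $t>1$, put $h=\lceil\nu_{t-1}m/4\rceil$. By (5.4), $h\ge|S\setminus J^{(t-1)}|$ when $\rho_0$ is small. Lemmas 3.2(a) and 5.1 then give
$$\sqrt h\,\frac{\|a^t\|_1}{8R_{t-1}}\le\|\zeta_1\|_{(h)}\le\delta(h)\sqrt m\,\sigma_t,$$
which proves the first inequality.

For $t>1$, the induction hypothesis also gives
$$\min\{\sigma_t,\eta_t/(\theta\sqrt m)\}\ge c\rho\,\nu_{t-1}^{1/2}\ell_{t-1}^{3/2}\ge16R_t\ell_t.$$
For $t=1$, this minimum is at least $c\sqrt\rho\ge16R_1\ell_1$. Since $R_t\ell_t$ decreases with $t$, Lemma 3.2(c) applies and yields the second inequality in (5.5).

Thus $T>t$ for every such $t$, and $T\ge\log_{3/2}(L/8)\ge\log_{3/2}L-6$. Lemma 3.2 was used $O(\log\log m)$ times, so the total failure probability tends to zero. $\square$

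## 6. Conclusions

For Haar blocks and Gaussian coefficients, alternation between orthogonal blocks recovers polynomially more coefficients in $t\ge p$ iterations than any simultaneous pursuit. The exact exponents for CSAA are given by (1.1). The gain is lost when all blocks are cut at a common threshold with $\tau\le(p-1)K$. Even then, the default algorithms finish in $\Theta(\log\log m)$ iterations at linear sparsity.

Two points remain open for the unmodified algorithms. We have shown that TSAA with $\tau=2K$ cannot pass $\gamma_t$ in $t$ iterations, but that it attains $\gamma_t$ only for $t\le2$. The leading constant in Theorem 5.3 is determined only between $1/\log(3/2)$ and $1/\log(4/3)$. All results are asymptotic and noiseless, and they do not identify the best $\tau$ at the problem sizes tested in [1].
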